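\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\tp}{\mathsf{T}}

\title{On the number of nonlinear checks needed to beat the Griesmer bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A systematic code can be shorter than the Griesmer bound only if some of its check symbols are nonlinear functions of the message. We ask how many. The least possible number is seven for binary codes, four when the field size $q\ge9$ is a square, and five for every sufficiently large non-square $q$.
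We then study how many nonlinear checks it takes to go $\gamma$ symbols below the bound in dimension $k$. For fixed $q$, large distances $d\equiv1 \pmod{q^{k-1}}$ and $1\le\gamma\le k-2$ (with $\gamma\le k-4$ if $q=2$), the number has order $k\gamma/(k-\gamma)$, up to a logarithmic factor. At such distances a binary code with $k\ge4$ can reach $\gamma=k-3$, and this takes exactly $2^{k-1}-1$ nonlinear checks. All our constructions are explicit.
\end{abstract}

\section{Introduction}

Let $q$ be a prime power and let $\dd$ be the Hamming distance. An $(n,M,d)_q$ code is a set of $M$ words of $\FF_q^n$ with pairwise distances at least $d$.

\begin{defn}
An $(n,q^k,d)_q$ code $C$ is \emph{systematic}, of dimension $k$, if it is the image of an encoder
$$x=(x_1,\dots,x_k)\longmapsto(x_1,\dots,x_k,f_{k+1}(x),\dots,f_n(x)).$$
The maps $f_i:\FF_q^k\to\FF_q$ are its \emph{checks}, and $\nu(C)$ is the number of checks that are not $\FF_q$-linear.
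\end{defn}

Codes with $\nu(C)=0$ are linear, so they obey the following classical bound.

\begin{thm}[Griesmer bound \cite{Gr,SS}]
A linear $(n,q^k,d)_q$ code satisfies
$$n\ge g_q(k,d):=\sum_{i=0}^{k-1}\left\lceil d/q^i\right\rceil .$$
\end{thm}

For fixed $q$ and $k$, linear codes attain this bound for all large $d$ \cite{SS,BM}. Guerrini, Meneghetti and Sala \cite{GMS} proved that it remains true for systematic codes at several families of distances. They also showed that it fails in general: given a Hadamard matrix of order $2^k+4$, with $k\ge4$, they append $2^k+3$ checks to a binary simplex code and obtain a code $\mathcal C_k$ of distance $2^k+2$ which is $k-3$ symbols shorter than the bound. More recently, Alderson \cite{Al1} proved the bound for all codes of size $q^k$ with $d\le q^2$, or with $d\le8$ if $q=2$, and Kurz \cite{Ku} found infinite series of additive codes that outperform linear codes.

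On the other hand, Alderson and G\'acs \cite{AG} showed that if appending one coordinate raises the distance of a linear code, then a linear coordinate does so too. (One-coordinate extensions of additive codes are studied in \cite{Al2}.) As noted in \cite{GMS}, it follows that a single nonlinear check gives no advantage over linear codes. Thus one nonlinear check is useless, while $\mathcal C_k$ is allowed exponentially many. To our knowledge, the range in between has not been studied.

\begin{defn}
The \emph{saving} of an $(n,q^k,d)_q$ code is $\gamma=g_q(k,d)-n$. We write $T_q(k,d,\gamma)$ for the least $\nu(C)$ among systematic $(g_q(k,d)-\gamma,q^k,d)_q$ codes, with value $\infty$ if there is none. We write $\tau(q)$ for the least $\nu(C)$ among all $q$-ary systematic codes with positive saving.
\end{defn}

Our main results are the following.
\begin{enumerate}
\item We have $\tau(2)=7$, $\tau(q)=4$ for squares $q\ge9$, and $\tau(q)=5$ for all sufficiently large non-squares $q$ (Theorem \ref{thm:tau}).
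\item Put $r_0=2$ if $q\ge3$ and $r_0=4$ if $q=2$. For $1\le\gamma\le k-r_0$ and all large $d\equiv1\pmod{q^{k-1}}$,
$$\frac{c_q}{\ln\frac{2k}{k-\gamma}}\cdot\frac{k\gamma}{k-\gamma}\ \le\ T_q(k,d,\gamma)\ \le\ C_q\,\frac{k\gamma}{k-\gamma},$$
where $c_q,C_q>0$ depend only on $q$ (Theorem \ref{thm:main}).
\item For $k\ge4$ and large $d\equiv1\pmod{2^{k-1}}$, the largest binary saving is $k-3$, and $T_2(k,d,k-3)=2^{k-1}-1$ (Theorem \ref{thm:last}).
\end{enumerate}
Some restriction on $d$ is necessary in the second result, since for most distances the cost is exponential in $\gamma$ (Proposition \ref{prop:A}).

In Section \ref{sec:red} we reduce the problem to one about codes of length $\nu(C)$. Section \ref{sec:bounds} derives three lower bounds on $\nu(C)$, and Section \ref{sec:few} treats codes with very few nonlinear checks. Section \ref{sec:constr} contains the constructions and completes the proofs of the main theorems.

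\section{A reduction to short codes}\label{sec:red}

Let $\theta_k=(q^k-1)/(q-1)$. The simplex code $\mathcal S_k$ has $\theta_k$ coordinates, one for each nonzero linear form on $\FF_q^k$ up to scalars, and any two of its words are at distance $q^{k-1}$. For $m\ge0$ we have
\begin{equation}\label{eq:period}
g_q(k,mq^{k-1}+\delta)=m\theta_k+g_q(k,\delta),\qquad g_q(k,1)=k,\qquad g_q(k,2)=k+1 .
\end{equation}
Solomon and Stiffler \cite{SS} obtain good linear codes by deleting coordinates from simplex codes. We delete linear coordinates and insert arbitrary ones.

\begin{defn}
Let $\delta\ge1$ and $a\ge0$. A \emph{$(k,t,a,\delta)$-expansion} is a pair of maps $F:\FF_q^k\to\FF_q^t$ and $A:\FF_q^k\to\FF_q^a$ such that the coordinates of $A$ are nonzero linear forms and
$$D(x,y):=\dd(F(x),F(y))-\dd(A(x),A(y))\ge\delta\qquad\text{for all }x\ne y .$$
Its \emph{saving} is $g_q(k,\delta)-(t-a)$.
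\end{defn}

Deleting coordinates of $A$ leaves an expansion. If $\delta=2$, deleting a coordinate of $F$ gives an expansion with $\delta=1$ and the same saving.

\begin{lem}\label{lem:code}
Let $(F,A)$ be a $(k,t,a,\delta)$-expansion and let $m>a$. Then there is a systematic $(m\theta_k+t-a,\,q^k,\,mq^{k-1}+\delta)_q$ code with the same saving, whose nonlinear checks are the nonlinear coordinates of $F$.
\end{lem}
\begin{proof}
Juxtapose $m$ copies of $\mathcal S_k$, remove the coordinates of $A$ (up to scalars) and append $F$. A full copy of $\mathcal S_k$ remains, and it supplies the systematic coordinates. The saving is given by \eqref{eq:period}.
\end{proof}

\begin{lem}\label{lem:basic}
In a $(k,t,a,\delta)$-expansion, the average of $D$ over all $q^{2k}$ pairs is at most $(1-1/q)(t-a)$, and
\begin{equation}\label{eq:plotkin}
t-a\ge\sum_{i=0}^{k-1}\delta/q^i .
\end{equation}
If the saving $\gamma$ is positive, then $\gamma+2\le k\le\min(t-1,\,t-\delta+1)$.
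\end{lem}
\begin{proof}
We use Plotkin's averaging argument \cite{Pl}. Two independent uniform messages differ in a given coordinate of $F$ with probability at most $1-1/q$, and in a given coordinate of $A$ with probability exactly $1-1/q$. This bounds the average. The average is also at least $\delta(1-q^{-k})$, which gives \eqref{eq:plotkin}.

Hence $\gamma\le\sum_{i=1}^{k-1}(\lceil\delta/q^i\rceil-\delta/q^i)$. Each term is less than $1$, so $\gamma\ge1$ implies $\gamma\le k-2$. The Singleton bound for the image of $F$ gives $k\le t-\delta+1$. Finally, suppose $k=t$. Then $\delta=1$, $a=\gamma\ge1$, and $F$ is a bijection. Messages whose images are at distance $1$ have the same value of $A$. Since the Hamming graph is connected, $A$ is constant, a contradiction.
\end{proof}

We now prove a converse of Lemma \ref{lem:code}. The proof adapts the usual geometric proof of the Griesmer bound, which shortens at a point of large multiplicity.

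\begin{thm}\label{thm:red}
Let $C$ be a systematic $(n,q^k,d)_q$ code with saving $\gamma\ge1$, and let $t=\nu(C)$. Then there is a $(j,t,a,\delta)$-expansion with saving at least $\gamma$, where $j\le k$ and $\delta$ is the least positive residue of $d$ modulo $q^{j-1}$.
\end{thm}
\begin{proof}
Consider encoders on $\FF_q^j$ of distance at least $d$ and length at most $g_q(j,d)-\gamma$, made of $t$ arbitrary coordinates $F$ and some further linear coordinates. One exists for $j=k$. Take one with $j\ge1$ minimal, and discard the further coordinates that vanish identically. Since $g_q(1,d)=d$, we have $j\ge2$. Write $d=mq^{j-1}+\delta$ with $1\le\delta\le q^{j-1}$, so that
$$g_q(j,d)-g_q(j-1,d)=m+1 .$$

Suppose that $m+1$ of the further coordinates are multiples of one linear form. Restricting to its kernel and deleting them contradicts the minimality of $j$. So the further coordinates are obtained, up to scalars, from $m$ copies of $\mathcal S_j$ by removing some coordinates $A$, say $a$ of them. Then $(F,A)$ is a $(j,t,a,\delta)$-expansion, and $m\theta_j+t-a\le g_q(j,d)-\gamma$. We conclude by \eqref{eq:period}.
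\end{proof}

\begin{rem}\label{rem:any}
The proof does not use the systematic coordinates. Hence all our lower bounds apply to the number of nonlinear coordinates of any injective encoder $\FF_q^k\to\FF_q^n$, and cannot be avoided by passing to an equivalent code or relabelling the messages. Likewise, by Lemma \ref{lem:basic}, no code of size $q^k$ with $k\ge2$ has saving greater than $k-2$.
\end{rem}

\section{Versions of the Griesmer bound that count nonlinear checks}\label{sec:bounds}

In this section $C$ is a systematic $(n,q^k,d)_q$ code with saving $\gamma\ge1$.

\subsection{A bound for every distance}

\begin{prop}[Bound A]\label{prop:A}
Let $\rho$ be the least positive residue of $d$ modulo $q^{\gamma+1}$. Then
$$\nu(C)\ge\gamma+1+\max(2,\rho).$$
\end{prop}
\begin{proof}
By Lemma \ref{lem:basic}, the expansion of Theorem \ref{thm:red} has $j\ge\gamma+2$ and $t\ge j-1+\max(2,\delta)$. The first inequality gives $\delta\equiv d\pmod{q^{\gamma+1}}$, so $\delta\ge\rho$.
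\end{proof}

Thus the Griesmer bound holds for every code with at most three nonlinear checks, and each further one saves at most one symbol. Also, $t$ nonlinear checks can save $\gamma$ symbols only for $d$ in fewer than $t$ residue classes modulo $q^{\gamma+1}$.

\subsection{The case $d\equiv1\pmod{q^{k-1}}$}

We regard $D$ as a matrix of small rank and small average. The next lemma is related to the results of Lovett \cite{Lo} and of Hunter, Milojevi\'c, Sudakov and Tomon \cite{HMST}, who find large constant submatrices in such matrices. We need a bound on the order of the matrix instead. The last step of its proof uses the standard polynomial argument for sets with few distances \cite{LRS}.

\begin{lem}\label{lem:rank}
Let $D$ be a symmetric $N\times N$ integer matrix with zero diagonal and positive entries elsewhere. Suppose that its rank is at most $R$ and its average entry is at most $r$. Then, for every $\lambda>0$,
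$$\ln N\le\frac r\lambda+\lambda R\left(1+\ln\left(1+\frac1\lambda\right)\right).$$
\end{lem}
\begin{proof}
Let $H(\mu)=-\sum_x\mu_x\ln\mu_x$, and choose a probability vector $\mu$ minimizing $\mu^\tp D\mu-\lambda H(\mu)$. Since $D$ is nonnegative, comparison with the uniform vector gives
\begin{equation}\label{eq:Hlow}
H(\mu)\ge\ln N-r/\lambda .
\end{equation}

We first use minimality to bound the entries of $D$. All $\mu_x$ are positive, because $z\ln z$ has derivative $-\infty$ at $0$. The Hessian $2D+\lambda\,\mathrm{diag}(1/\mu_x)$ is therefore positive semidefinite on vectors with sum zero. Let $S=\mathrm{diag}(\sqrt{\mu_x})$, and let $P$ be the orthogonal projection onto the hyperplane orthogonal to $(\sqrt{\mu_x})_x$. Then $PSDSP$ has rank at most $R$ and no eigenvalue below $-\lambda/2$. Let $W$ be its negative part, so that $W$ and $PSDSP+W$ are positive semidefinite and $\mathrm{tr}\,W\le\lambda R/2$.

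For $x\ne y$, the vector $w=e_x/\sqrt{\mu_x}-e_y/\sqrt{\mu_y}$ is fixed by $P$. As $D$ has zero diagonal,
$$2D(x,y)=-w^\tp SDSw\le w^\tp Ww\le\frac{2W_{xx}}{\mu_x}+\frac{2W_{yy}}{\mu_y}.$$
Put $s(x)=\lfloor 2W_{xx}/\mu_x\rfloor\ge0$. Since $D$ has integer entries,
\begin{equation}\label{eq:s}
D(x,y)\le\max(s(x),s(y)),\qquad \sum_x\mu_xs(x)\le\lambda R .
\end{equation}

We now bound $H(\mu)$ from above. Let $Y_i=\{x:s(x)\le i\}$. For $y\in Y_i$, the function $x\mapsto\prod_{c=1}^{i}(c-D(x,y))$ is nonzero at $y$ and vanishes on the rest of $Y_i$. These functions are linearly independent, and they are polynomials of degree at most $i$ in $R$ functions spanning the columns of $D$. Hence $|Y_i|\le\binom{R+i}{i}$, and for $0<z<1$,
$$Z:=\sum_xz^{s(x)}=(1-z)\sum_{i\ge0}|Y_i|z^i\le(1-z)^{-R}.$$
Take $z=\lambda/(1+\lambda)$. By Gibbs' inequality and \eqref{eq:s},
$$H(\mu)\le-\sum_x\mu_x\ln\frac{z^{s(x)}}{Z}\le R\ln(1+\lambda)+\lambda R\ln(1+1/\lambda).$$
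The claim follows from \eqref{eq:Hlow} and $\ln(1+\lambda)\le\lambda$.
\end{proof}

\begin{prop}[Bound B]\label{prop:B}
Let $d\equiv1\pmod{q^{k-1}}$, $r=k-\gamma$ and $L=\gamma\ln q$. Then
$$\nu(C)\ge\frac{L^2}{8qr\left(1+\ln\left(1+\frac{L}{2r}\right)\right)} .$$
\end{prop}
\begin{proof}
The expansion of Theorem \ref{thm:red} has $\delta=1$, $j\ge\gamma+2$ and $0<t-a\le j-\gamma\le r$. Its matrix $D$ has order $q^j\ge e^L$ and average at most $r$. Each coordinate of $F$ or $A$ contributes to $D$ a matrix of rank at most $q$, so $D$ has rank at most $2qt$. Apply Lemma \ref{lem:rank} with $\lambda=2r/L$.
\end{proof}

\subsection{The case of binary codes with the largest saving}

\begin{prop}[Bound C]\label{prop:C}
Let $q=2$, $k\ge4$ and $d\equiv\varepsilon\pmod{2^{k-1}}$ with $\varepsilon\in\{1,2\}$. Then $\gamma\le k-3$, and equality implies $\nu(C)\ge2^{k-1}+\varepsilon-2$.
\end{prop}
\begin{proof}
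An overall parity bit turns the case $\varepsilon=1$ into the case $\varepsilon=2$. It preserves the saving and adds at most one nonlinear check. So let $\varepsilon=2$ and $\gamma\ge k-3$. The expansion of Theorem \ref{thm:red} has $j\ge3$ and $\delta=2$, and \eqref{eq:plotkin} gives
$$3<t-a\le j+1-\gamma\le4 .$$
Hence $j=k$, $\gamma=k-3$ and $t-a=4$.

Write the words $F(x)$ and $A(x)$ in $\pm1$ notation as the rows of matrices $\Phi$ and $\Lambda$. The entries of $\Phi\Phi^\tp-\Lambda\Lambda^\tp$ are $4-2D(x,y)$. So this matrix equals $4I-B$, where $B$ is symmetric and nonnegative with zero diagonal. The average of $D$ is at most $2$, so the entries of $B$ sum to at most $2^{k+2}$.

Now $B=\sum_{\{x,y\}}B_{xy}(e_xe_y^\tp+e_ye_x^\tp)$, and each matrix in parentheses has trace norm $2$. Thus the absolute values of the eigenvalues of $B$ sum to at most $2^{k+2}$. As $\mathrm{tr}\,B=0$, the positive ones sum to at most $2^{k+1}$, and at most $2^{k-1}$ of them are $4$ or more. Therefore $4I-B$ is positive definite on a subspace of dimension $2^{k-1}$. The same is then true of $\Phi\Phi^\tp$, so $t\ge2^{k-1}$.
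\end{proof}

In particular, at least $2^{k-1}$ of the checks of $\mathcal C_k$ are nonlinear, and no code with the same parameters does better than this number.

\section{Codes with very few nonlinear checks}\label{sec:few}

Bound A gives $\tau(q)\ge4$. We improve this in two cases.

\subsection{The case $q=2$}

We use two known facts. First, every $(n,8,d)_2$ code has $n\ge g_2(3,d)$ \cite[Section VI]{GMS}. The second is Harper's theorem \cite{Ha}: among subsets of $\FF_2^n$ of given size, the number of words at distance at most $1$ from the subset is least for an initial segment of the simplicial order (supports are ordered by size, then lexicographically). For $n=6$ this number is $22+4=26$ for sets of size $8$, and $22+16=38$ for sets of size $16$.

\begin{thm}\label{thm:six}
The Griesmer bound holds for binary systematic codes with at most six nonlinear checks.
\end{thm}
\begin{proof}
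Otherwise there is a $(j,t,a,\delta)$-expansion with positive saving, $t\le6$ and $3\le j\le5$. Lemma \ref{lem:code} and the first fact exclude $j=3$. The sphere packing bound excludes a $(6,16,3)_2$ code, so $\delta\le2$. Deleting a coordinate of $F$ if necessary, we may assume $\delta=1$. Then Lemma \ref{lem:code} and Bound C exclude $j=4$. So $j=5$, $t=6$ and $a\ge2$, and we may assume $a=2$.

Append to $F(x)$ a bit chosen so that the resulting word $F'(x)\in\FF_2^7$ has the same weight parity as $A(x)$. By parity,
$$\dd(F'(x),F'(y))\ge\dd(A(x),A(y))+2\qquad(x\ne y).$$
Let $E_0$ and $E_1$ be the images under $F'$ of $A^{-1}(00)$ and $A^{-1}(11)$, and let $O$ be the image of the remaining messages. The words of $E_0\cup E_1$ have even weight and those of $O$ have odd weight. The sets $E_0$ and $E_1$ are at distance at least $4$ from each other and at least $3$ from $O$. Hence $O$ and the sets $\Gamma_0,\Gamma_1$ of neighbours of $E_0,E_1$ are disjoint subsets of the $64$ odd words.

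Deleting the last bit is injective on each parity class. It maps $\Gamma_i$ onto the set of words at distance at most $1$ from the image of $E_i$, so Harper's theorem applies. If the two coordinates of $A$ coincide, then $|E_i|=16$ and $64\ge2\cdot38$. Otherwise $|E_i|=8$, $|O|=16$ and $64\ge2\cdot26+16$. Both inequalities are false.
\end{proof}

\subsection{The case of a non-square $q$}

Consider a $(3,4,2,1)$-expansion with $F=(f_1,\dots,f_4)$ and $A=(u,v)$. Two messages that agree in two of the $f_i$ agree in $u$ or in $v$. If they agree in three of the $f_i$, they agree in both.

\begin{lem}\label{lem:prop}
If $u$ and $v$ are proportional, then $q$ is a square.
\end{lem}
\begin{proof}
For $c\in\FF_q$, let $X_c=F(u^{-1}(c))$, and let $P_{ij}(c)$ be its projection on the coordinates $i,j$. For fixed $i,j$ these $q$ projections are disjoint. If $\{i,j,l,p\}=\{1,2,3,4\}$, then $q^2=|X_c|\le|P_{ij}(c)|\,|P_{lp}(c)|$, so $|P_{ij}(c)|+|P_{lp}(c)|\ge2q$. The sum of the left side over $c$ is at most $2q^2$. Equality must hold, so $|P_{ij}(c)|=q$ and $X_c=P_{ij}(c)\times P_{lp}(c)$ for all three splittings.

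Fix $c$, and let $s_i$ be the number of symbols in coordinate $i$ of $X_c$. Any two coordinates $i,l$ are separated by some splitting, so $s_is_l=|P_{il}(c)|=q$. It follows that $q=s_1^2$.
\end{proof}

\begin{lem}\label{lem:indep}
If $q$ is sufficiently large, then $u$ and $v$ are proportional.
\end{lem}
\begin{proof}
Suppose that they are independent for infinitely many $q$. If the elements of a set pairwise agree in $u$ or in $v$, then $u$ or $v$ is constant on the set. So we can label each fibre of each pair $(f_i,f_j)$ with a form, $u$ or $v$, that is constant on it. Every message then defines a colouring of the edges $ij$ of $K_4$ by $u$ and $v$, and at least $q^3/64$ messages define the same colouring.

Choose one of these messages uniformly, and consider the joint entropies of $f_1,\dots,f_4,u,v$ in base $q$. Along a subsequence of values of $q$, the colouring is fixed and the entropies converge to a monotone submodular function $h$ with
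$$h(f_i)\le1,\qquad h(f_1,f_2,f_3,f_4)=3,\qquad h(u)=h(v)=1,\qquad h(u,v)=2 .$$
Here we used that each value of $(u,v)$ has probability at most $64/q^2$. Moreover, any three of the $f_i$ determine $(u,v)$, and $(f_i,f_j)$ determines the form that colours $ij$. Let $\beta_i$ be the conditional entropy of $f_i$ given the other three. Then $\beta_i\le h(f_i\mid u,v,f_1,\dots,f_{i-1})$, so
\begin{equation}\label{eq:beta}
\beta_1+\beta_2+\beta_3+\beta_4\le h(f_1,f_2,f_3,f_4\mid u,v)=1 .
\end{equation}

A \emph{fork at $i$} is a pair of edges $ij,il$ of the same colour $w$. There is a fork at every vertex. If $p$ is the vertex that the fork misses, submodularity gives
$$4\ge h(f_i,f_j)+h(f_i,f_l)\ge h(f_i,f_j,f_l)+h(f_i,w)=4-\beta_p+h(f_i\mid w)\ge4-\beta_p+\beta_i .$$
Hence $\beta_p\ge\beta_i$. Call the fork \emph{tight} if $\beta_p=\beta_i$; in that case $h(f_i,f_j)=2$ and $h(f_i\mid w)=\beta_i$. So an edge $ij$ of colour $w$ that lies in a tight fork at each of its ends satisfies
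\begin{equation}\label{eq:edge}
1=h(f_i,f_j\mid w)\le\beta_i+\beta_j .
\end{equation}

Let $V$ be the set of vertices where $\beta_i$ is largest. Every fork at a vertex of $V$ is tight and misses another vertex of $V$. There are three cases.
\begin{itemize}
\item $|V|=4$. Choose a fork at each vertex. Since there are only six edges, two of these forks share an edge. Then \eqref{eq:edge} gives $\beta_i\ge1/2$ for all $i$, contradicting \eqref{eq:beta}.
\item $|V|=3$. Two edges of the triangle on $V$ have the same colour. They form a fork that misses the vertex outside $V$, which is impossible.
\item $|V|=2$, say $V=\{1,2\}$. The only forks at $1$ and $2$ are $\{13,14\}$ and $\{23,24\}$, so these four edges all have the colour opposite to that of $12$. The forks $\{31,32\}$ and $\{41,42\}$ give $\beta_3=\beta_4$, so they are tight too. Then \eqref{eq:edge}, applied to $13$ and $24$, contradicts \eqref{eq:beta}.\qedhere
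\end{itemize}
\end{proof}

\begin{thm}\label{thm:four}
If $q$ is a sufficiently large non-square, the Griesmer bound holds for $q$-ary systematic codes with at most four nonlinear checks.
\end{thm}
\begin{proof}
Otherwise Theorem \ref{thm:red} and Lemma \ref{lem:basic} give a $(3,4,a,\delta)$-expansion with positive saving and $\delta\le2$. If $\delta=2$, deleting a coordinate of $F$ contradicts Lemma \ref{lem:basic}. So $\delta=1$ and $a\ge2$. We may assume $a=2$, and then Lemmas \ref{lem:prop} and \ref{lem:indep} show that $q$ is a square.
\end{proof}

\section{Counterexamples to the Griesmer bound with few nonlinear checks}\label{sec:constr}

\subsection{A family of optimal binary codes}

\begin{thm}\label{thm:last}
Let $k\ge4$, $\varepsilon\in\{1,2\}$, $d\equiv\varepsilon\pmod{2^{k-1}}$ and $d>4^{k-1}$. Then the largest saving of a binary code of size $2^k$ and distance $d$ is $k-3$, and
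$$T_2(k,d,k-3)=2^{k-1}+\varepsilon-2 .$$
\end{thm}
\begin{proof}
Write a message as $(u,p)\in\FF_2\times\FF_2^{k-1}$. Let $F$ have $t=2^{k-1}$ coordinates $f_b$, $b\in\FF_2^{k-1}$, where $f_b=u+1$ if $p=b$ and $f_b=u$ otherwise. Let $A$ consist of $t-4$ copies of $u$. The images of distinct messages under $F$ are at distance $2$ if the messages agree in $u$, and at distance at least $t-2$ otherwise. So $(F,A)$ is a $(k,t,t-4,2)$-expansion, with saving $k-3$. For $\varepsilon=1$, delete a coordinate of $F$. Lemma \ref{lem:code} gives the codes. Bound C and Remark \ref{rem:any} show that neither the saving nor the number of nonlinear checks can be improved.
\end{proof}

\begin{rem}
Seven nonlinear checks already suffice at distance $9$. Let $w_p$, $p\in\FF_2^2$, be the pairwise orthogonal vectors
$$(0,1,1,1),\quad(-1,0,1,-1),\quad(-1,-1,0,1),\quad(-1,1,-1,0),$$
and let $e_p$ be the unit vector at the zero of $w_p$. For $(u,p,z)\in\FF_2\times\FF_2^2\times\FF_2$ put, in $\pm1$ notation,
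$$F(u,p,z)=(-1)^u\left(w_p+(-1)^ze_p,\ w_p-(-1)^ze_p\right),$$
and let $A$ consist of the four forms $u+c\cdot p$, $c\in\FF_2^2$. Messages with different $p$ have distances $4$ under $F$ and $2$ under $A$. For distinct messages with equal $p$, these distances are $2$ and $0$ if they agree in $u$, and at least $6$ and exactly $4$ otherwise. Replacing $A$ by $F$ in $\mathcal S_4$ gives a $(19,16,10)_2$ code. It is systematic, because the eleven remaining forms contain a basis. Deleting a coordinate of $F$ gives an $(18,16,9)_2$ code with seven nonlinear checks. Both codes have saving $1$, and $9$ and $10$ are the two distances left open in \cite[Section VII]{GMS}.
\end{rem}

\subsection{Codes over large fields}

The next construction is a two-level generalized concatenation \cite[Ch.~18]{MS}.

\begin{lem}\label{lem:RS}
Let $s$ be a prime power and let $k\ge2$. Suppose that $1\le r\le t\le s+1$, $q\le s^r$ and $q^{k-1}\le\lfloor q/s\rfloor^t$. Then there is a $(k,t,t-r,1)$-expansion over $\FF_q$. Its saving is $k-r$.
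\end{lem}
\begin{proof}
Identify $\FF_s\times Q$ with a subset of $\FF_q$, where $|Q|=\lfloor q/s\rfloor$. Choose an injection $c$ of $\FF_q$ into a (possibly extended) $[t,r,t-r+1]_s$ Reed--Solomon code, and an injection $e:\FF_q^{k-1}\to Q^t$. For $(u,p)\in\FF_q\times\FF_q^{k-1}$ put $F(u,p)_i=(c(u)_i,e(p)_i)$, and let $A$ consist of $t-r$ copies of $u$. The map $F$ is injective, and changing $u$ changes at least $t-r+1$ of its coordinates.
\end{proof}

\begin{thm}\label{thm:tau}
We have $\tau(q)\ge4$ for every $q$. Moreover,
\begin{enumerate}
\item $\tau(2)=7$;
\item $\tau(q)=4$ if $q\ge9$ is a square;
\item $\tau(q)=5$ if $q$ is a sufficiently large non-square.
\end{enumerate}
\end{thm}
\begin{proof}
The lower bounds are Bound A and Theorems \ref{thm:six} and \ref{thm:four}. Theorem \ref{thm:last} with $k=4$ gives $\tau(2)\le7$. In the other cases we apply Lemma \ref{lem:RS} with $k=3$ and $r=2$, followed by Lemma \ref{lem:code}. If $q\ge9$ is a square, take $t=4$ and $s=\sqrt q$. If $q$ is large, take $t=5$ and let $s$ be a power of $2$ with $\sqrt q\le s<2\sqrt q$; then $\lfloor q/s\rfloor^5\ge(\sqrt q/2-1)^5\ge q^2$.
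\end{proof}

\begin{rem}
Let $r\ge2$, $t=r^2$, $k=r^2-r+1$ and $q=s^r$, with $s\ge t-1$ a prime power. Lemma \ref{lem:RS} gives a saving of $(\sqrt t-1)^2$ with at most $t$ nonlinear checks. So the coefficient of $\gamma$ in the inequality $\nu(C)\ge\gamma+3$ cannot be increased uniformly in $q$.
\end{rem}

\subsection{Large savings over a fixed field}

Recall that $r_0=2$ for $q\ge3$ and $r_0=4$ for $q=2$. In the following construction a short part of the message serves as an address. It selects the block of a repetition code in which the rest of the message is written.

\begin{lem}\label{lem:address}
For every $k\ge3$ there is a $(k,t,t-r_0,1)$-expansion with $t\le4q^8k^2$.
\end{lem}
\begin{proof}
For even $\kappa\ge2$ the number $\theta_{\kappa-1}$ is odd, so $\omega_\kappa=(\theta_{\kappa-1}+r_0-1)/2$ is a positive integer. Take the least even $\kappa\ge2$ with $k\le\kappa+1+\omega_\kappa$. Then $k\ge\kappa+1$ and $q^\kappa\le2q^4k$. This is clear if $\kappa=2$, and otherwise follows from $k>\kappa-1+\omega_{\kappa-2}$ and $\omega_{\kappa-2}\ge q^{\kappa-4}/2$.

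Put $\omega=\omega_\kappa$ and $\sigma=q^{\kappa-1}$. We have
\begin{equation}\label{eq:omega}
2(q-1)\omega=\sigma-1+(q-1)(r_0-1)\ge\sigma+1,\qquad (q-1)\omega\le\sigma .
\end{equation}
The last inequality holds because $\omega\le\theta_{\kappa-1}$ if $q\ge3$, and $\omega=\sigma/2+1$ if $q=2$.

Write a message as $(u,p,z)\in\FF_q\times\FF_q^\kappa\times\FF_q^{k-\kappa-1}$, and pad $z$ with zeros to length $\omega$. For $b\in\FF_q^\kappa$, $1\le i\le\omega$ and $\alpha\in\FF_q$, let $F$ have the coordinate
$$f_{b,i,\alpha}(u,p,z)=\begin{cases}u+z_i+\alpha,&\text{if }p=b,\\ u,&\text{otherwise.}\end{cases}$$
Thus $t=q^{\kappa+1}\omega\le q^{2\kappa}\le4q^8k^2$. Let $A$ consist of $\mathcal S_\kappa$ applied to $p$, together with $a_0=t-2\omega-\sigma-1$ copies of $u$. Here $a_0\ge0$, since $t\ge4\sigma\omega$. We get
$$t-a=2\omega+\sigma+1-\theta_\kappa=2\omega+1-\theta_{\kappa-1}=r_0 .$$

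Consider distinct messages $(u,p,z)$ and $(u',p',z')$. Outside the blocks $b=p$ and $b=p'$, their images under $F$ are constantly $u$ and $u'$. If $p\ne p'$, the images agree in exactly $\omega$ of the $q\omega$ positions of each of these two blocks, namely for one $\alpha$ for each $i$. The distances are therefore as follows.
\begin{center}
\begin{tabular}{|c|c|c|}
\hline
 & under $F$ & under $A$\\ \hline
$u=u'$, $p=p'$ & at least $q$ & $0$\\
$u=u'$, $p\ne p'$ & $2(q-1)\omega$ & $\sigma$\\
$u\ne u'$, $p\ne p'$ & $t-2\omega$ & $t-2\omega-1$\\
$u\ne u'$, $p=p'$ & at least $t-q\omega$ & $t-2\omega-\sigma-1$\\ \hline
\end{tabular}
\end{center}
By \eqref{eq:omega}, the first distance exceeds the second in every row.
\end{proof}

\begin{thm}\label{thm:main}
For every $q$ there are constants $c_q,C_q>0$ with the following property. Let $1\le\gamma\le k-r_0$, $r=k-\gamma$ and $d\equiv1\pmod{q^{k-1}}$. Then
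$$T_q(k,d,\gamma)\ge c_q\,\frac{k\gamma}{r\ln(2k/r)} .$$
If moreover $d\ge C_qk^2q^{k-1}$, then
$$T_q(k,d,\gamma)\le C_q\,\frac{k\gamma}{r} .$$
\end{thm}
\begin{proof}
Bound A gives $T_q(k,d,\gamma)\ge\gamma$. Bound B gives $T_q(k,d,\gamma)\ge c\gamma^2/(r\ln(2k/r))$, with $c>0$ depending only on $q$. Since $\gamma+\gamma^2/r=k\gamma/r$, the lower bound follows.

For the upper bound, let $j=\min(\gamma,\lfloor r/r_0\rfloor)$, so that $j\ge\min(\gamma,r/8)$. Write $\gamma=\gamma_1+\dots+\gamma_j$ with $1\le\gamma_i\le2\gamma/j$. Split the message into $j$ parts of dimensions $r_0+\gamma_i$, each between $3$ and $10\gamma/j$, and a last part of dimension $r-jr_0\ge0$. Apply the maps of Lemma \ref{lem:address} to each of the first $j$ parts, juxtapose them, and append the last part unchanged to $F$.

The function $D$ is the sum of the contributions of the parts, and each part in which two messages differ contributes at least $1$. So we obtain a $(k,t,a,1)$-expansion with $t-a=r$, whose saving is $\gamma$. Both $a$ and the number of nonlinear coordinates of $F$ are at most
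$$j\cdot4q^8\left(\frac{10\gamma}{j}\right)^2\le400q^8\left(\gamma+\frac{8\gamma^2}{r}\right)\le3200q^8\,\frac{k\gamma}{r}.$$
For $C_q$ large enough, Lemma \ref{lem:code} applies with $m=(d-1)/q^{k-1}$.
\end{proof}

Taking $\gamma=k-r_0$, and using Remark \ref{rem:any} and Theorem \ref{thm:last}, we obtain the following.

\begin{cor}\label{cor:opt}
Fix $q$, let $k>r_0$, and let $d\equiv1\pmod{q^{k-1}}$ be sufficiently large in terms of $q$ and $k$. Let $N$ be the least length of any $q$-ary code of size $q^k$ and distance $d$.
\begin{enumerate}
\item If $q\ge3$, there are systematic codes of length $N$, and their least number of nonlinear checks is $\Omega(k^2/\log k)$ and $O(k^2)$.
\item If $q=2$, the same estimates hold at length $N+1$, while at length $N$ the least number is $2^{k-1}-1$.
\end{enumerate}
\end{cor}

\section{Conclusions}

The Griesmer bound tolerates three nonlinear checks over every field and six over $\FF_2$, and neither number can be raised. Beyond this threshold, for fixed $q$ and large $d\equiv1\pmod{q^{k-1}}$, each saved symbol costs a bounded number of nonlinear checks as long as $\gamma/k$ stays away from $1$. Coming within a constant of the optimal length costs $k^{2+o(1)}$ of them, with one exception: in the binary case the very last symbol costs exponentially many.

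Two questions remain open. The first is whether the logarithm in Theorem \ref{thm:main}, which matters only when $k-\gamma=o(k)$, can be removed. The second is the value of $\tau(q)$ for the finitely many fields not covered by Theorem \ref{thm:tau}. Our proof gives no explicit bound on their size.

\begin{thebibliography}{99}
\bibitem{Al1} T. Alderson, \emph{Length-maximal codes over arbitrary alphabets: structure, distance distributions, and nonexistence}, arXiv:2604.03784.
\bibitem{Al2} T. Alderson, \emph{On the maximality of additive codes}, arXiv:2607.22297.
\bibitem{AG} T. L. Alderson and A. G\'acs, \emph{On the maximality of linear codes}, Des. Codes Cryptogr. 53 (2009), 59--68.
\bibitem{BM} L. D. Baumert and R. J. McEliece, \emph{A note on the Griesmer bound}, IEEE Trans. Inform. Theory 19 (1973), 134--135.
\bibitem{Gr} J. H. Griesmer, \emph{A bound for error-correcting codes}, IBM J. Res. Develop. 4 (1960), 532--542.
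\bibitem{GMS} E. Guerrini, A. Meneghetti and M. Sala, \emph{On optimal nonlinear systematic codes}, arXiv:1506.03227.
\bibitem{Ha} L. H. Harper, \emph{Optimal numberings and isoperimetric problems on graphs}, J. Combin. Theory 1 (1966), 385--393.
\bibitem{HMST} Z. Hunter, A. Milojevi\'c, B. Sudakov and I. Tomon, \emph{Disjoint pairs in set systems and combinatorics of low rank matrices}, arXiv:2411.13510.
\bibitem{Ku} S. Kurz, \emph{Additive codes attaining the Griesmer bound}, arXiv:2412.14615.
\bibitem{LRS} D. G. Larman, C. A. Rogers and J. J. Seidel, \emph{On two-distance sets in Euclidean space}, Bull. London Math. Soc. 9 (1977), 261--267.
\bibitem{Lo} S. Lovett, \emph{Communication is bounded by root of rank}, J. ACM 63 (2016), article 1.
\bibitem{MS} F. J. MacWilliams and N. J. A. Sloane, \emph{The Theory of Error-Correcting Codes}, North-Holland, 1977.
\bibitem{Pl} M. Plotkin, \emph{Binary codes with specified minimum distance}, IRE Trans. Inform. Theory 6 (1960), 445--450.
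\bibitem{SS} G. Solomon and J. J. Stiffler, \emph{Algebraically punctured cyclic codes}, Inform. Control 8 (1965), 170--179.
\end{thebibliography}

\end{document}
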